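\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\bn}{\mathbf{n}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Ez}{\mathbb{E}_{\mathbf{z}}}
\newcommand{\Pz}{\mathbb{P}_{\mathbf{z}}}

\title{A Short Proof of the Product Formula for the\\
Non-Preemptive Multi-Server Multi-Level Markovian Priority Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short probabilistic proof is given of the formula of Zuk and Kirszenblat for the joint
queue-length probability generating function of the stable M/M/$c$ queue with any number
of non-preemptive priority levels and a common service rate. The stationary distribution
is weighted by the arguments of the generating function. The larger quadratic roots in the
formula are then conditional means, each factor is the reciprocal of a conditional
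probability, and the product is the chain rule. No recurrence in the queue lengths has to
be solved, and no priority levels are aggregated.
\end{abstract}

\section{Introduction}
\label{intro}

The subject of this paper is the stationary joint queue-length distribution of the
M/M/$c$ queue with an arbitrary number of non-preemptive priority levels that share a
common service rate. Zuk and Kirszenblat \cite{ZK} found that its probability generating
function (PGF), conditional on all servers being busy, is a product with one factor for
each level. We give a short proof of their formula, which also explains why a product
should appear.

The two-level problem was solved by Cohen \cite{Cohen}. For the general problem, two
derivations are offered in \cite{ZK}. The first (Section~3 and Appendix~A there) solves a
second-order recurrence in the highest-priority queue length and selects a branch. It then
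obtains a functional equation for the remaining boundary term, identifies the unknown
functions in it with the PGFs of aggregated problems having fewer levels, and solves a
second recurrence over these problems. The other derivation (Appendix~D there) is shorter.
It starts from the property that the joint PGF is geometric in the aggregated queue length
of the top $p$ levels, for every $p$. For this property it appeals to an argument given
for the corresponding marginal, which rests on the functional equation of the first
derivation. It then compares successive aggregations, and returns to the balance equations
to identify the geometric rates.

There is related work on the single-server preemptive queue, which for equal service rates
has the same balance equations as our conditional distribution. Heathcote \cite{Heathcote}
treated it by generating functions for any number of levels, with explicit results for
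equal service rates. We have seen only the abstract of that paper, and have not compared
its formulae with those of \cite{ZK}. Sleptchenko et al.\ \cite{SSAH} compute the joint
probabilities recursively, for unequal rates, by matrix-analytic methods.

The present proof needs neither the geometric property nor the aggregated problems, and it
sets up no equation for boundary functions. We weight each queue-length vector $\bn$ by
$\bz^{\bn}$ and study a single random variable, the highest occupied level $J$. The balance
equations give the mean of $1/z_J$. One substitution gives its mean conditional on
$J\le\kappa$, and these conditional means determine the probability that $J=0$, which is
inversely proportional to the PGF. The individual devices are not new. Substituting a
root for the variables of the higher priorities is classical, and goes back at least to
Kesten and Runnenburg \cite{KR}. Recovering a distribution from its truncated means is a
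discrete version of the inversion formula for the mean residual life \cite{HW}. The
identity (\ref{Swap}), which links the two forms of the result, is from Appendix~C of
\cite{ZK}, and its one-line proof is included. Our contribution is the observation
(\ref{Key}) that the roots are truncated means, and the proof that follows from it.

There are $c\ge1$ servers and $K\ge1$ priority levels. We number the levels in
\emph{ascending} order of priority, so that level $K$ is served first. Clients of level
$\kappa$ arrive in independent Poisson streams of rate $\lambda_\kappa\ge0$, and all service
times are independent and exponential with rate $\mu$. We write
$\lambda=\sum_\kappa\lambda_\kappa$, $\rho=\lambda/\mu$, $r_\kappa=\lambda_\kappa/(c\mu)$ and
$r=\sum_\kappa r_\kappa$, and assume that $0<r<1$.

Section~\ref{Bal} sets out the balance equations. In Section~\ref{PGF}, the formula is
stated and proved, and concluding remarks follow in Section~\ref{Concl}. The routine
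passage from real to complex arguments is made in Appendix~\ref{AppComplex}.
Appendix~\ref{AppRates}, which is not needed for the main result, applies the same argument
to the single-server preemptive queue with unequal service rates.

\section{Stationary Balance Equations}
\label{Bal}

The state of the system is either a number $k<c$ of busy servers, or the vector
$\bn=(n_1,\ldots,n_K)\in\mathbb{N}_0^K$ of queue lengths when all servers are busy. The
total number of clients is the birth-death process of the ordinary M/M/$c$ queue. It is
positive recurrent, and it vanishes in just one state, so the system has a unique stationary
distribution. The probability $p_k$ of $k$ clients in the system equals $p_0\rho^k/k!$ for
$k\le c$, and $p_cr^{k-c}$ for $k\ge c$. These values fix the no-wait probability
$P_{\mathrm{NW}}=\sum_{k<c}p_k$.

Let $P(\bn)$ be the stationary probability of $\bn$ conditional on all servers being busy,
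and let
\[
G(\bz)\equiv\sum_{\bn}P(\bn)\,\bz^{\bn}\;,\qquad \bz^{\bn}\equiv z_1^{n_1}\cdots z_K^{n_K}\;,
\]
be the wait-conditional PGF. The unconditional PGF of the queue lengths is
$P_{\mathrm{NW}}+(1-P_{\mathrm{NW}})G(\bz)$, so it suffices to find $G$. Under $P$, the total
queue length equals $m$ with probability $(1-r)r^m$. Hence $P(\mathbf{0})=1-r$, and the
series for $G$ converges absolutely on the polydisc
\[
\mathcal{D}\equiv\{\bz\in\mathbb{C}^K:|z_\kappa|<1/r\text{ for all }\kappa\}\;.
\]

Let $J(\bn)$ be the largest $\kappa$ with $n_\kappa>0$, and put $J(\mathbf{0})=0$. Denote the
unit vectors by $\be_\kappa$, and adopt the conventions $\be_0\equiv\mathbf{0}$ and
$z_0\equiv1$. A service completion takes $\bmm\neq\mathbf{0}$ to $\bmm-\be_{J(\bmm)}$. After
division by $c\mu$, the balance equations therefore read
\begin{equation}
(1+r)P(\bn)=\sum_{\kappa=1}^K r_\kappa P(\bn-\be_\kappa)
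   +\sum_{\bmm:\ \bmm-\be_{J(\bmm)}=\bn}P(\bmm)\;,
\label{Balance}
\end{equation}
where $P$ vanishes outside $\mathbb{N}_0^K$. The term $\bmm=\mathbf{0}$ occurs only for
$\bn=\mathbf{0}$. It accounts for the flow from the state with $c-1$ busy servers, because
$\lambda p_{c-1}=c\mu p_c$. Multiplying (\ref{Balance}) by $\bz^{\bn}$ and summing, we obtain
\begin{equation}
\sum_{\bn}P(\bn)\,\frac{\bz^{\bn}}{z_{J(\bn)}}
   =\Bigl(1+r-\sum_{\kappa=1}^K r_\kappa z_\kappa\Bigr)G(\bz)
   \qquad\text{for }\bz\in(0,1]^K\;.
\label{Summed}
\end{equation}

\section{Probability Generating Function}
\label{PGF}

For $\kappa=0,1,\ldots,K$, let
\[
b_\kappa\equiv1+r-\sum_{j\le\kappa}r_jz_j\;,\qquad
\tau_\kappa\equiv\sum_{j>\kappa}r_j\;,\qquad
\zeta^\pm_\kappa\equiv\tfrac12\Bigl[b_\kappa\pm\sqrt{b_\kappa^2-4\tau_\kappa}\,\Bigr]\;,
\]
with the principal square root. Thus $\zeta^\pm_\kappa$ are the roots of
\begin{equation}
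\zeta^2-b_\kappa\zeta+\tau_\kappa=0\;,
\label{Quad}
\end{equation}
and they depend only on $z_1,\ldots,z_\kappa$. In particular, $\zeta_0^+=1$, $\zeta_0^-=r$ and
$\zeta_K^-=0$. The result to be proved is the following.

\medskip\noindent
{\em For all $c,K\ge1$ and $0<r<1$, and all $\bz\in\mathcal{D}$,
\begin{equation}
G(\bz)=(1-r)\prod_{\kappa=1}^K F_\kappa\;,\qquad
F_\kappa\equiv\frac{1-z_\kappa\zeta^-_\kappa}{1-z_\kappa\zeta^-_{\kappa-1}}
   =\frac{1-z_\kappa\zeta^+_{\kappa-1}}{1-z_\kappa\zeta^+_\kappa}\;.
\label{Main}
\end{equation}
The first expression for $F_\kappa$ is analytic on $\mathcal{D}$, and the second agrees with it
wherever its denominator is non-zero.}

\medskip
The variable $z_K$ enters only through $F_K=1/(1-z_K\zeta^-_{K-1})$. Hence (\ref{Main}) says
that the coefficient of $z_K^\ell$ in $G$, which corresponds to $\ell$ highest-priority
clients in the queue, is
\begin{equation}
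G_\ell(z_1,\ldots,z_{K-1})=(1-r)\,(\zeta^-_{K-1})^\ell\prod_{\kappa=1}^{K-1}F_\kappa\;,
\qquad \ell=0,1,\ldots\;.
\label{Gell}
\end{equation}
With the two expressions for $F_\kappa$, these are the two forms of the result in
\cite[Sections~3 and~4.2]{ZK}. Our $r_\kappa$, $\tau_\kappa$ and $\zeta_\kappa^\pm$ are written
there as $r_{K+1-\kappa}$, $\sigma_{K-\kappa}$ and $\zeta_\pm(z_1,\ldots,z_\kappa)$.

\subsection{Conditional Means}
\label{Means}

For $\bz\in(0,1]^K$, let $\Pz$ be the probability distribution that gives mass
$P(\bn)\bz^{\bn}/G(\bz)$ to $\bn$, and let $\Ez$ be its expectation. Then
$\Pz(J=0)=(1-r)/G(\bz)>0$, and (\ref{Summed}) states that $\Ez[1/z_J]=b_K$. We claim that
\begin{equation}
\Ez[\,1/z_J\mid J\le\kappa\,]=\zeta^+_\kappa\qquad\text{for }\kappa=0,1,\ldots,K\;.
\label{Key}
\end{equation}

On the event $J\le\kappa$, the weight $\bz^{\bn}$ involves only $z_1,\ldots,z_\kappa$. Neither
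side of (\ref{Key}) therefore depends on $z_{\kappa+1},\ldots,z_K$, and we may set all of these
equal to $1/\zeta^+_\kappa$. This value lies in $(0,1]$: at $\zeta=1$, the quadratic
(\ref{Quad}) equals $-\sum_{j\le\kappa}r_j(1-z_j)\le0$, so its roots are real and
$\zeta^+_\kappa\ge1$. With this choice,
\[
\Ez[1/z_J]=b_K=b_\kappa-\tau_\kappa/\zeta^+_\kappa=\zeta^+_\kappa\;.
\]
Thus $1/z_J$ has mean $\zeta^+_\kappa$, and it is identically equal to $\zeta^+_\kappa$ on the
event $J>\kappa$. Its mean on the complementary event must be $\zeta^+_\kappa$ as well, which
proves (\ref{Key}).

\subsection{Product Formula}
\label{Product}

Let $q_\kappa\equiv\Pz(J\le\kappa-1\mid J\le\kappa)$ for $\kappa=1,\ldots,K$. Splitting the
conditional mean (\ref{Key}) according to whether $J\le\kappa-1$ or $J=\kappa$ gives
\[
\zeta^+_\kappa=q_\kappa\zeta^+_{\kappa-1}+\frac{1-q_\kappa}{z_\kappa}\;,
\qquad\text{that is,}\qquad
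1-z_\kappa\zeta^+_\kappa=q_\kappa\,(1-z_\kappa\zeta^+_{\kappa-1})\;.
\]
Take $\bz\in(0,1/(1+r))^K$. Both sides of the last equation are then positive, since every
root is at most $1+r$. By the chain rule, $q_1q_2\cdots q_K=\Pz(J=0)=(1-r)/G(\bz)$, and so
\[
G(\bz)=(1-r)\prod_{\kappa=1}^K\frac1{q_\kappa}
   =(1-r)\prod_{\kappa=1}^K\frac{1-z_\kappa\zeta^+_{\kappa-1}}{1-z_\kappa\zeta^+_\kappa}\;.
\]
This is (\ref{Main}) with the second expression for $F_\kappa$. The two expressions agree because
\begin{equation}
(1-z_\kappa\zeta^+_j)(1-z_\kappa\zeta^-_j)=1-b_jz_\kappa+\tau_jz_\kappa^2
\label{Swap}
\end{equation}
has the same value for $j=\kappa-1$ as for $j=\kappa$, in view of
$b_{\kappa-1}-b_\kappa=r_\kappa z_\kappa$ and $\tau_{\kappa-1}-\tau_\kappa=r_\kappa$.

We have proved (\ref{Main}) on an open real box, which already determines every $P(\bn)$. It
extends to $\mathcal{D}$ by analytic continuation, as is checked in Appendix~\ref{AppComplex}.

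\section{Conclusions}
\label{Concl}

The joint PGF of the stable non-preemptive M/M/$c$ priority queue with a common service rate
has been derived, for any number of levels, from one substitution in the summed balance
equation and the chain rule. For positive arguments in the unit cube, the factor $F_\kappa$ is
the reciprocal of the weighted probability that the queue of level $\kappa$ is empty, given that
all higher queues are empty. The geometric dependence on the highest-priority queue length, from
which the earlier derivations start, is read off at the end from the last factor.

\appendix

\section{Complex Arguments}
\label{AppComplex}

We show that each $\zeta^-_\kappa$ is analytic on $\mathcal{D}$, with $|\zeta^-_\kappa|\le r$. If
$\tau_\kappa=r$, then $b_\kappa=1+r$ and $\zeta^-_\kappa=r$ identically. If $\tau_\kappa<r$, then
on $\mathcal{D}$
\[
\operatorname{Re}b_\kappa>1+r-\frac{r-\tau_\kappa}{r}=r+\frac{\tau_\kappa}{r}\ge2\sqrt{\tau_\kappa}\;.
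\]
The numbers $b_\kappa\pm2\sqrt{\tau_\kappa}$ lie in the open right half-plane, so their product
avoids $(-\infty,0]$ and its principal square root is analytic. No root $\zeta$ of (\ref{Quad})
has modulus $r$, for that would give
$|b_\kappa|=|\zeta+\tau_\kappa/\zeta|\le r+\tau_\kappa/r$. Since $\mathcal{D}$ is connected, and
$\zeta^-_\kappa=\tau_\kappa<r$ at $\bz=(1,\ldots,1)$, we have $|\zeta^-_\kappa|<r$ throughout.

Consequently $|z_\kappa\zeta^-_{\kappa-1}|<1$, and the first expression for $F_\kappa$ is analytic
on $\mathcal{D}$. The functions $G$ and $(1-r)\prod_\kappa F_\kappa$ are thus analytic on
$\mathcal{D}$ and equal on an open real box, so they are equal on $\mathcal{D}$. The identity
(\ref{Swap}) holds for complex $\bz$, and supplies the second expression for $F_\kappa$.

\section{Unequal Service Rates}
\label{AppRates}

Because the proof never merges priority levels, it also applies to the single-server
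\emph{preemptive} queue of \cite{Heathcote,SSAH} with level-dependent service rates $\mu_\kappa>0$.
We include this to illustrate the method, and make no claim that the resulting formula is new.
Assume that $\varrho\equiv\sum_\kappa\lambda_\kappa/\mu_\kappa<1$. In this appendix, $P$ and $G$
refer to the stationary numbers of clients in the system, so that $P(\mathbf{0})=1-\varrho$.

For $\bz\in(0,1]^K$, put $\theta_\kappa\equiv\mu_\kappa(1/z_\kappa-1)$ and $\theta_0\equiv0$. In
state $\bn\ne\mathbf{0}$, a client of level $J(\bn)$ departs at rate $\mu_{J(\bn)}$. Summing the
balance equations as in (\ref{Summed}) gives
\[
\Ez[\theta_J]=\sum_{j=1}^K\lambda_j(1-z_j)\;.
\]
Let $s_\kappa$ be the non-negative solution of
\[
s=\sum_{j\le\kappa}\lambda_j(1-z_j)+\sum_{j>\kappa}\frac{\lambda_js}{\mu_j+s}\;.
\]
It exists and is unique because the right-hand side is a contraction of $[0,\infty)$, with
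constant at most $\varrho$. The choice $z_j=\mu_j/(\mu_j+s_\kappa)$ for $j>\kappa$ makes both
$\Ez[\theta_J]$ and each of $\theta_{\kappa+1},\ldots,\theta_K$ equal to $s_\kappa$. As in
Section~\ref{Means}, it follows that $\Ez[\theta_J\mid J\le\kappa]=s_\kappa$ for all
$\bz\in(0,1]^K$. As in Section~\ref{Product}, we then have
$\theta_\kappa-s_\kappa=q_\kappa(\theta_\kappa-s_{\kappa-1})$, and hence
\[
G(\bz)=(1-\varrho)\prod_{\kappa=1}^K\frac{\theta_\kappa-s_{\kappa-1}}{\theta_\kappa-s_\kappa}
\]
at every $\bz\in(0,1]^K$ where the denominators are non-zero. Since $s_\kappa\le\lambda$, this
includes all sufficiently small positive $\bz$.

\end{document}
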